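# Exact Wavelet Models, Rational Spectra and the Approximation of 1/f Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the wavelet model behind fast maximum likelihood estimation of $1/f$ noise can be exact, and how accurate it can be otherwise. The models studied have independent coefficients. At each dyadic scale they use the translates of $L$ wavelets supported on $R$ translation steps, and they may be redundant and may change from scale to scale. For polynomially bounded spectra, and under a convergence condition that is automatic for self-similar models, an exact model exists if and only if the spectrum is rational. If the spectrum has $2\nu\ge2$ poles, the least possible value of $LR$ is $\nu$. Hence $1/f^\gamma$ noise has such a model only when $\gamma$ is an even integer. For every other $\gamma$, the paper finds which regular rates of decay the wavelets of an exact self-similar model can have. It also shows that the least relative covariance error of a compactly supported self-similar model lies between two exponentials in $LR$. Finally, for $N$ samples of fractional Gaussian noise ($H\ne1/2$) in white noise, wavelets of length proportional to $\log N$ are necessary and sufficient for the model to be statistically indistinguishable from the truth.

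## 1 Introduction

A process with spectrum $|\omega|^{-\gamma}$ has, in general, no finite dimensional description in time. Much of the appeal of wavelet and multi-scale methods [3, 10, 25] comes from the hope that it has one in scale, so that a few short waveforms per octave, with independent amplitudes, could do what no finite state vector can. Lévy's construction of Brownian motion from triangular functions shows that this is so for $\gamma=2$.

The matter is of direct concern in estimation. Wornell and Oppenheim [26] obtained a fast maximum likelihood (ML) estimator of $\gamma$ by treating wavelet coefficients as independent. Ninness [19] studied its consistency and efficiency with this wavelet model taken as true. He pointed out that such an analysis is logically separate from the ML theory of stationary $1/f$ processes, for which see [6, 22]. The question left open is whether some better choice of wavelets would make the two models the same and, if not, how close they can be brought.

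This paper answers the first part for all polynomially bounded spectra. Subject to a convergence condition at coarse scales, a spectrum has an exact model with finitely many compactly supported wavelets per scale if and only if it is rational. Furthermore, the number of wavelets times their length is at least half the number of poles, and this bound is attained whenever there are poles. Exact modelling in scale therefore reaches no further than exact modelling in time. In particular, Lévy's construction has no counterpart for any other fractional Brownian motion (fBm).

The second part is answered for $1/f^\gamma$ spectra with $\gamma$ not an even integer. The wavelets of an exact self-similar model can decay like $\exp(-|t|/\log^2|t|)$, but not like $\exp(-|t|/\log|t|)$. With compact support, the best self-similar model has an error that falls exponentially with the wavelet length, and no faster. For $N$ samples of fractional Gaussian noise (fGn), the wavelet and stationary models can be made asymptotically identical, but only if the length grows like $\log N$.

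## 2 Modelling of 1/f Processes

Write $\widehat f(\omega)=\int f(t)e^{-i\omega t}\,dt$. A *test function* is a function $f$ for which $\widehat f$ is smooth and has compact support not containing the origin. A zero mean Gaussian process $X$, possibly generalised, has spectrum $\phi$ if for all test functions

$$\mathbf E|\langle X,f\rangle|^2=Q(f)\triangleq\frac1{2\pi}\int|\widehat f(\omega)|^2\phi(\omega)\,d\omega. \tag{1}$$

Throughout, $\phi$ is even, measurable and not almost everywhere zero. It is also *polynomially bounded*, meaning that for some $C$ and $p$

$$0\le\phi(\omega)\le C(|\omega|^p+|\omega|^{-p}). \tag{2}$$

Test functions ignore polynomial trends, so (1) covers processes with stationary increments. The choice $\phi=|\omega|^{-\gamma}$ gives fBm when $\gamma=2H+1$, and fGn when $\gamma=2H-1$.

A *wavelet model with $L$ channels* is a series

$$\sum_{m\in\mathbf Z}\sum_{l=1}^L\sum_{k\in\mathbf Z}c^m_{l,k}\,\psi^m_l(t-k2^{-m}) \tag{3}$$

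with independent $\mathcal N(0,1)$ coefficients. The $\psi^m_l$ are real, and are integrable functions or compactly supported distributions. The model has *length $R$* if each $\psi_l^m$ is supported on some interval of length $R2^{-m}$. No orthogonality, smoothness, linear independence or multiresolution structure is assumed.

The model is called *exact* for $\phi$ if it has the right covariance,

$$\widetilde Q(f)\triangleq\sum_{m,l,k}\big|\langle f,\psi^m_l(\cdot-k2^{-m})\rangle\big|^2=Q(f)\quad\text{for all test functions }f, \tag{4}$$

and the right time averaged spectrum,

$$\sum_{m,l}2^m|\widehat{\psi^m_l}(\omega)|^2=\phi(\omega)\quad\text{a.e.} \tag{5}$$

Condition (5) is the convergence condition mentioned above. It prevents power from escaping to infinitely coarse scales. Averaging over the time shifts of $f$ shows that it follows from (4) whenever the sum in (4) converges at $m=-\infty$ uniformly over these shifts.

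For $\phi=|\omega|^{-\gamma}$, the model is *self-similar* if

$$\psi^m_l(t)=2^{m(1-\gamma)/2}\psi_l(2^mt). \tag{6}$$

Wornell's model [25] is the case of a single orthonormal wavelet. With $\widehat\theta_l\triangleq|\omega|^{\gamma/2}\widehat\psi_l$ and $\widehat g\triangleq|\omega|^{-\gamma/2}\widehat f$,

$$Q(f)=\|g\|_2^2,\qquad \widetilde Q(f)=\sum_{m,l,k}\big|\langle g,2^{m/2}\theta_l(2^m\cdot-k)\rangle\big|^2. \tag{7}$$

Thus (4) says that the $\theta_l$ lie in $L_2$ and generate a tight frame with constant one. Every such frame satisfies $\sum_{m,l}|\widehat\theta_l(2^m\omega)|^2=1$ a.e. [11]. For self-similar models, therefore, (5) is a consequence of (4).

## 3 Wavelet Expansions of 1/f Processes

This section recalls the earlier results against which those of §4 and §5 should be read.

For a compactly supported wavelet, the correlations of the wavelet coefficients of fBm decay like a power of the lag [10, 24], and for $H\neq1/2$ they do not vanish. This disposes of exact whitening by the wavelet transform. It does not settle the existence of a model (3), which may be redundant, so that its coefficients need not be functions of the process at all. Indeed, with infinitely many channels, exact models of finite length are provided by finite range decompositions [4]. The existence of an exact wavelet decomposition of fBm has also been raised in connection with asymptotic equivalence [21].

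In the positive direction, Gauss–Markov processes have exact midpoint constructions [17, 23], and the sufficiency half of Theorem 1 below is essentially this fact. Meyer, Sellan and Taqqu [18] gave exact expansions of fBm in fractionally integrated Meyer wavelets, and [8] treats other stationary processes. These wavelets decay rapidly but have unbounded support. In practice the corresponding filters are truncated [1], and Pipiras [20] showed that many vanishing moments make the truncation error small. The constructions in Theorems 2 and 4 refine these ideas, the first of them along the lines of [9].

The main contributions of this paper are the converse statements, which appear to be new. They begin with a count of dimensions per frequency, an idea that goes back to Lemarié-Rieusset's proof [14] that compactly supported orthonormal wavelets have a scaling function. The closest impossibility results concern orthogonal systems and derivatives of integer order in several variables [15, 16].

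## 4 Exact Wavelet Models

The main result is the following.

**Theorem 1** *A spectrum $\phi$ satisfying (2) has an exact wavelet model with finitely many channels and finite length if and only if it is a.e. equal to a rational function. In that case, let $2\nu$ be the number of its poles in $\mathbf C$, counted with multiplicity. Then every exact model satisfies*

$$LR\ge\nu,$$

*and there is an exact model with $L=\max(\nu,1)$ and $R=1$.*

Proof. See Appendix A. □□□

When $\phi$ is bounded at infinity, $\nu$ is the dimension of a minimal state space model of the process. For a $1/f$ process in white noise, which is the setting of [19, 26], the theorem gives the following.

**Corollary 1** *Let $\alpha>0$ and $\sigma^2\ge0$. The spectrum $\alpha|\omega|^{-\gamma}+\sigma^2$ has an exact model with finitely many channels and finite length if and only if $\gamma$ is an even integer. In particular, fBm has one if and only if $H=1/2$.*

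It is natural to ask next how much localisation can be kept once compact support is given up. Call $w:[0,\infty)\to[0,\infty)$ a *regular weight* if it is continuous, non-decreasing and subadditive, $w(0)=0$, and $w(e^x)$ is convex for large $x$.

**Theorem 2** *Suppose that $\gamma$ is not an even integer and that $w$ is a regular weight. Then $|\omega|^{-\gamma}$ has an exact self-similar model with finitely many channels and with $\int|\psi_l(t)|e^{w(|t|)}dt<\infty$ for every $l$ if and only if*

$$\int_1^\infty\frac{w(t)}{t^2}\,dt<\infty. \tag{8}$$

*When (8) holds, one channel is enough.*

Proof. See Appendix B. □□□

Exponential decay, as would be produced by stable recursive filters, is therefore excluded as well.

For image textures and other random fields the position is worse, since even the Markov cases are lost. The definitions of §2 extend to $\mathbf R^d$ by taking $k\in\mathbf Z^d$, supports in cubes of side $R2^{-m}$, the factor $(2\pi)^{-d}$ in (1), and the factor $2^{md}$ in (5).

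**Theorem 3** *If $d\ge2$, $\kappa\ge0$ and $\gamma>0$, then $(\kappa^2+|\omega|^2)^{-\gamma/2}$ has no exact model with finitely many channels and finite length.*

Proof. See Appendix B. □□□

This covers the fractional Brownian fields, the Gaussian free field and all Matérn fields.

One mechanism lies behind all three theorems. Put $\Lambda_m\triangleq2\pi2^m\mathbf Z^d$, and for frequencies $x,y$ define

$$K_m(x,y)\triangleq2^{md}\,\mathbf 1_{\{x-y\in\Lambda_m\}}\sum_l\widehat{\psi^m_l}(x)\overline{\widehat{\psi^m_l}(y)},\qquad G_J(x,y)\triangleq\phi(x)\mathbf 1_{\{x=y\}}-\sum_{m\ge J}K_m(x,y).$$

The kernel $G_J$ is the part of the covariance that the scales $m<J$ must supply. With $\tau\triangleq2\pi2^J$, its restriction to the coset $\omega+\Lambda_J$ is the infinite matrix

$$G_J(\omega+a\tau,\omega+b\tau)=\phi(\omega+a\tau)\delta_{ab}-F_{ab}(\omega),\qquad a,b\in\mathbf Z^d. \tag{9}$$

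This defines $F_{ab}$. For $a\ne b$ it is a finite sum, since $(a-b)\tau$ lies in only finitely many $\Lambda_m$ with $m\ge J$.

**Lemma 1** *For an exact model with $L$ channels, the rank $\rho(\omega)$ of the matrix (9) has mean value at most $L$ over $\mathbf R^d/\Lambda_J$.*

Proof. See Appendix D. □□□

In an infinite matrix of finite rank, nearly all diagonal entries are determined by the off-diagonal ones. Localisation of the wavelets makes $F$ analytic or quasi-analytic, and the rank bound passes this property on to $\phi$.

## 5 Approximate Models and Wavelet Based Likelihoods

The *distortion* of a model is the least $\varepsilon$ such that $|\widetilde Q(f)-Q(f)|\le\varepsilon Q(f)$ for all test functions. Let $\varepsilon_\gamma(L,R)$ be the infimum of the distortion over self-similar models of $|\omega|^{-\gamma}$ with $L$ channels and length $R$.

**Theorem 4** *If $\gamma$ is not an even integer, there are $c,C>0$, depending only on $\gamma$, such that for all $L\ge1$ and $R>0$*

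$$c\,e^{-CLR}\le\varepsilon_\gamma(L,R)\le C\,e^{-cLR}.$$

Proof. See Appendix C. □□□

The product $LR$ that counts poles in Theorem 1 thus also counts digits of accuracy.

For estimation, what matters is the law of a finite record. Let $X$ have spectrum $\alpha|\omega|^{-\gamma}$ with $\alpha>0$ and $\gamma=2H-1\in(-1,1)$, and let

$$y_i=\int_{i-1}^iX(t)\,dt+e_i,\qquad i=1,\dots,N, \tag{10}$$

where $\{e_i\}$ is independent white Gaussian noise of variance $\sigma^2\ge0$. This is fGn observed in white noise.

A *record model of size $n$* is a Gaussian vector $\sum_\lambda c_\lambda v_\lambda$ in $\mathbf R^N$, with independent $\mathcal N(0,1)$ coefficients, which has the following property. For every $B\ge1$, at most $2nN/B+N^{3/4}$ of the vectors $v_\lambda$ have support spanning more than $B+2$ samples.

To see the reason for this definition, take a model (3) with $L_2$ wavelets, keep the scales $m\ge-\sqrt N$, sample as in (10), and add white noise. Scale $m$ contributes at most $L(N2^m+R+1)$ non-zero vectors, each spanning at most $R2^{-m}+2$ samples. If $L$ and $R$ are $O(\log N)$ and $N$ is large, the result is a record model of size $LR$. The definition also admits the discrete model of [19, 26], arbitrary treatment of the boundaries, and wavelets that vary with position.

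**Theorem 5**

*(a) Fix $\gamma\ne0$, $\alpha$ and $\sigma^2$. There are $c,C>0$ such that, for large $N$ and $1\le n\le\log N$, the total variation distance between (10) and any record model of size $n$ is at least*

$$1-\exp(-cNe^{-Cn}).$$

*(b) There are self-similar models with one channel and length $O(\log N)$ whose record models, formed as above, are within total variation distance $O(1/N)$ of (10). This holds uniformly in $\alpha$, in $\sigma^2$, and in $\gamma$ over compact subsets of $(-1,1)$.*

Proof. See Appendix C. □□□

By (a), if $LR$ is below a small multiple of $\log N$, the data reject the wavelet model with probability tending to one, however the wavelets and their variances are chosen. By (b), once $R$ exceeds a large multiple of $\log N$, there is a wavelet family under which every estimator has asymptotically the same distribution as under the stationary family. The separation between the two theories noted in [19] can therefore be removed, and logarithmic length is what this costs.

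## 6 Conclusion

Among polynomially bounded spectra, wavelet models with finitely many channels and finite length are exact, in the sense of (4) and (5), for the rational spectra and no others. For fractional exponents their merit lies in approximation, where the best error is exponential in $LR$.

Three limits of the analysis should be noted. The constants in the two exponents of Theorem 4 have not been matched. The wavelets attaining the upper bounds depend on $\gamma$ and are not orthonormal, and no fast filter bank is claimed for them. Finally, Theorem 5(a) concerns the law of the data, and does not imply that an estimator derived from a short wavelet model is inconsistent.

## Appendix A Proof of the Characterisation of Exact Models

Let $\mathcal E_h$ be the set of entire functions with $|g(z)|\le C(1+|z|)^pe^{h|\operatorname{Im}z|}$ for some $C,p$. The Phragmén–Lindelöf theorem [13] will be used in the following form. If $g$ has exponential type at most $h$ and $|g(x)|\le C(1+|x|)^p$ on $\mathbf R$, then $g\in\mathcal E_h$, with a constant depending only on $C$ and $p$.

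### A.1 Necessity

Proof. Take an exact model with $L$ channels and length $R$. Fix $J$, and put $h=R2^{-J}$ and $\tau=2\pi2^J$. Each term of $F_{ab}$ is a multiple of $\widehat{\psi^m_l}(z+a\tau)\widehat{\psi^m_l}(-z-b\tau)$ with $m\ge J$, and this lies in $\mathcal E_h$ by the Paley–Wiener–Schwartz theorem. Hence $F_{ab}\in\mathcal E_h$ for $a\ne b$. By (2), (5) and Lemma D.3, the same is true for $a=b$.

By Lemma 1, $\rho\le L$ on a set of positive measure. Lemma D.1 therefore applies in the ring of entire functions. It provides $\Delta\in\mathcal E_{Lh}$, not identically zero, and functions $A_a\in\mathcal E_{(L+1)h}$.

*The spectrum is meromorphic.* By Lemma D.2, for every integer $n>3L$ there is a meromorphic function on $\mathbf C$ that equals $\phi$ on $[-n\tau,n\tau]$ outside a set of measure at most $3L\tau$. Any two of these functions agree on a set of positive measure, so they are a single function $M$. Letting $n\to\infty$ shows that $\{\phi\ne M\}$ has measure at most $3L\tau$. Since this is finite, $M$ does not depend on $J$. Letting $J\to-\infty$ gives $\phi=M$ a.e.

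Return to an arbitrary $J$. Each function $\Delta(z)M(z+a\tau)-A_a(z)$ is either identically zero or non-zero a.e. on $\mathbf R$. Since $\rho$ is finite a.e., Lemma D.1 gives

$$\Delta(z)M(z+a\tau)=A_a(z)\quad\text{for all but finitely many }a\in\mathbf Z. \tag{A.1}$$

*There are at most $2LR$ poles.* Take finitely many distinct poles $z_i$ of $M$, with orders $\mu_i$ and $\mu=\sum_i\mu_i$. Choose $J$ so large that the $z_i$ are distinct modulo $\tau$. By (A.1), $\Delta$ has a zero of order at least $\mu_i$ at $z_i-a\tau$ for all but finitely many $a$. The number $n(u)$ of its zeros in $|z|\le u$ is therefore at least $2\mu u/\tau-O(1)$. Jensen's formula gives, as $t\to\infty$,

$$\frac{2\mu t}{\tau}-O(\log t)\le\int_1^t\frac{n(u)}u\,du=\frac1{2\pi}\int_0^{2\pi}\log|\Delta(te^{is})|\,ds+O(1)\le\frac{2Lht}{\pi}+O(\log t).$$

Hence $\mu\le Lh\tau/\pi=2LR$.

*The spectrum is rational.* There is now a non-zero polynomial $q$ for which $g=qM$ is entire. By (A.1), a translate of $g$ equals $g_1/\Delta$ with $g_1\in\mathcal E_{(L+1)h}$. Write $m(t,g)$ for the mean of $\log^+|g|$ on $|z|=t$. Jensen's formula gives

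$$m(t,g_1/\Delta)\le m(t,g_1)+m(t,\Delta)+O(1),$$

and Poisson's inequality bounds $\log|g_1/\Delta|$ on $|z|=t$ by $3m(2t,g_1/\Delta)$. So $g$ has exponential type at most $6(2L+1)R2^{-J}$.

As $J$ is arbitrary, $g$ has type zero. By (2) it is polynomially bounded on $\mathbf R$. Hence $g\in\mathcal E_0$, which means that $g$ is a polynomial. □□□

### A.2 Sufficiency

Proof. The construction is that of Alpert [2], with exponential polynomials in place of polynomials. Write $\phi(\omega)=|p(i\omega)/q(i\omega)|^2$ with real polynomials and $\deg q=\nu$. If $\nu=0$, multiply both $p(s)$ and $q(s)$ by $s$, so that $\deg q=L$ in every case. Let $\mathcal U$ be the solution space of $q(-d/dt)u=0$. It has dimension $L$, is translation invariant, and contains a function with $u(0)=1$.

The cells $2^{-m}\big([0,1)+k+(-1)^m/3\big)$, $k\in\mathbf Z$, form nested partitions of $\mathbf R$. As $m\to-\infty$, the cell containing the origin increases to $\mathbf R$. Let $V_m$ consist of the $L_2$ functions that agree with a member of $\mathcal U$ on each cell of scale $m$.

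The spaces $V_m$ increase with $m$. Their union is dense, as is seen by using multiples of translates of $u$ on small cells. Their intersection is $\mathcal U\cap L_2=\{0\}$. Moreover $V_{m+1}\ominus V_m$ has an orthonormal basis formed by the $2^{-m}\mathbf Z$ translates of $L$ real functions $\theta^m_l$ supported on one cell. Taken over all $m$, these translates are an orthonormal basis of $L_2$.

Since $\theta_l^m$ is orthogonal to $\mathcal U$, the function

$$\widehat{\psi^m_l}(\omega)\triangleq\frac{p(i\omega)}{q(i\omega)}\,\widehat{\theta^m_l}(\omega)$$

is entire. By the Paley–Wiener–Schwartz theorem, $\psi^m_l$ is supported on the same cell, so $R=1$. Parseval's identity gives (4).

To check (5), let $s_m(\omega)$ be $2^m$ times the squared norm of the projection of $e^{i\omega t}$ onto $\mathcal U$, taken in $L_2$ of a cell of scale $m$. Then

$$\sum_l2^m|\widehat{\theta^m_l}|^2=s_{m+1}-s_m.$$

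Comparison with $u$ shows that $s_m\to1$ as $m\to\infty$. Also $s_m$ is monotone in $m$ and $\int s_m\,d\omega=2\pi L2^m$, so $s_m\to0$ a.e. as $m\to-\infty$. Summing over $m$ and multiplying by $\phi$ gives (5). □□□

## Appendix B Proofs on Decay and on Random Fields

### B.1 Proof of Theorem 2

Proof. *Necessity.* Suppose that the integral (8) diverges and that an exact model exists. Let $w(e^x)$ be convex for $e^x\ge t_0\ge1$. Its slope tends to infinity, since otherwise (8) would hold. Hence

$$M_k\triangleq\sup_{t\ge0}t^ke^{-w(t)}<\infty.$$

This sequence is log-convex, $M_0=1$, and $M_k\ge k^ke^{-kw(1)}$.

For an open interval $U$, let $\mathcal O(U)$ consist of the smooth functions that satisfy $|g^{(k)}|\le C^{k+1}M_k$ for all $k$ on each compact subset, for some $C$. This is a ring which contains the real analytic functions and the $\widehat\psi_l$. The Denjoy–Carleman theorem, in Ostrowski's form [13, Ch. IV], states that a non-zero member has no zero of infinite order provided

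$$\int_1^\infty\log\Big(\sup_k\frac{r^k}{M_k}\Big)\frac{dr}{r^2}=\infty. \tag{B.1}$$

To verify (B.1), take $r>t_0$, let $s$ be a slope of $w(e^x)$ at $x=\log r$, and put $k=\lfloor s\rfloor$. By convexity, $t^se^{-w(t)}\le r^se^{-w(r)}$ for $t\ge t_0$. Therefore $M_k\le e^{w(t_0)}r^{k+1}e^{-w(r)}$, and (B.1) follows. By Rolle's theorem, non-zero members of $\mathcal O(U)$ then have only isolated zeros.

Take $J=0$ in (9). For $a\ne b$, $F_{ab}$ is a finite sum of members of $\mathcal O(\mathbf R)$. The diagonal entries are translates of

$$\sum_{m\ge0}2^{-m\gamma}g(2^{-m}\omega),\qquad g\triangleq\sum_l|\widehat\psi_l|^2.$$

Let $k_0\ge0$ be the order of vanishing of $g$ at the origin. The series converges a.e. by (5), so $\gamma+k_0>0$. On a compact set, the $k$th derivative of its $m$th term is at most $2^{-m(\gamma+k_0)}C^{k+1}M_k$. This is immediate for $k\ge k_0$, and follows from Taylor's theorem for $k<k_0$. Hence $F_{aa}\in\mathcal O(\mathbf R)$ as well.

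Lemma D.2 now gives, after a translation, functions $\Delta\not\equiv0$ and $A$ in $\mathcal O(\mathbf R)$ such that

$$\Delta(x)|x|^{-\gamma}=A(x)$$

on a set of positive measure in each open half line. On each half line both sides belong to $\mathcal O$, so the identity holds for all $x\ne0$. Both $\Delta$ and $A$ vanish to finite order at the origin. Therefore $|x|^{-\gamma}\sim cx^j$ as $x\to0$ from both sides, for some integer $j$ and some $c\ne0$. This forces $\gamma$ to be an even integer.

*Sufficiency.* Suppose that (8) holds, so that $w(t)/t\to0$. Let $\mathcal A$ be the Banach algebra of Fourier transforms of functions in $L_1(e^{w(|t|)}dt)$. Its characters are the evaluations at real points. By Beurling's theorem [5, §1.3], it contains a non-zero function supported in $[-1,1]$. Taking the squared modulus and symmetrising gives an even $\chi\in\mathcal A$, supported in $[-1,1]$, with $\chi\ge0$ and $\int\chi=\pi/2$. Put

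$$\zeta(\omega)\triangleq\int_{\omega/2-\pi}^{\omega-\pi}\chi(x)\,dx.$$

Then $\zeta$ is supported in $[2,9]$ and $\zeta'\in\mathcal A$. Hence $\zeta\in\mathcal A$, and so $\sin\zeta\in\mathcal A$. The formula $\widehat\theta(\omega)=e^{i\omega/2}\sin\zeta(|\omega|)$ defines an orthonormal Lemarié–Meyer wavelet [12, Ch. 1].

The function $g=1+(2/\pi)\,\chi*\big((\omega-1)\mathbf 1_{[1,10]}\big)$ belongs to $\mathbf C+\mathcal A$, takes values in $[1,10]$, and equals $\omega$ on $[2,9]$. By the holomorphic functional calculus, $g^{-\gamma/2}\sin\zeta\in\mathcal A$. Therefore $\widehat\psi\triangleq|\omega|^{-\gamma/2}\widehat\theta$ lies in $\mathcal A$, and by (7) it gives an exact model. □□□

### B.2 Proof of Theorem 3

Proof. Suppose that an exact model exists, and take $J=0$. By Lemma 1 and Fubini's theorem, there is $\omega'\in\mathbf R^{d-1}\setminus2\pi\mathbf Z^{d-1}$ such that $\rho(x,\omega')<\infty$ for a.e. $x\in\mathbf R$. For $a=(a_1,a')\in\mathbf Z^d$, the diagonal term of (9) on this line is

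$$s_a(x)=\big((x+2\pi a_1)^2+b_a^2\big)^{-\gamma/2},\qquad b_a\triangleq\big(\kappa^2+|\omega'+2\pi a'|^2\big)^{1/2}>0.$$

As in A.1, every $F_{ab}(\cdot,\omega')$ lies in $\mathcal E_R$. For $a=b$ this uses Lemma D.3 and the fact that, by continuity, the partial sums in (5) are at most $\phi$ at every non-zero frequency.

Apply Lemma D.1 with index set $\mathbf Z^d$. Each $s_a$ is real analytic, so $\Delta s_a\equiv A_a$ for all but finitely many $a$. Continue this identity vertically from $-2\pi a_1$ towards $-2\pi a_1+ib_a$, where $s_a$ tends to infinity. It follows that $\Delta(-2\pi a_1+ib_a)=0$.

Varying $a_1$ and one coordinate of $a'$ gives at least $ct^2$ distinct zeros in $|z|\le t$ for large $t$. But $\Delta\not\equiv0$ is of exponential type, so Jensen's formula allows only $O(t)$ zeros. □□□

## Appendix C Proofs of the Approximation Results

Suppose that $|\widehat b(\omega)|\le\eta\min(|\omega|,|\omega|^{-2})$. Periodisation, Parseval's identity and the Cauchy–Schwarz inequality give, with an absolute constant $C$,

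$$\sum_{k\in\mathbf Z}|\langle g,b(\cdot-k)\rangle|^2\le C\eta\int|\widehat g|^2|\widehat b|\,d\omega,\qquad\sum_{m\in\mathbf Z}|\widehat b(2^m\omega)|\le C\eta. \tag{C.1}$$

### C.1 Upper Bound in Theorem 4

Proof. Let $\theta$ be the orthonormal Daubechies wavelet with $P$ vanishing moments, supported in $[-P,P]$ [7]. Fix an integer $q>|\gamma|/2+2$, take $P$ large, and put $\widehat\psi_0=|\omega|^{-\gamma/2}\widehat\theta$. By (7), $\psi_0$ gives an exact model, but its support is unbounded. It will be truncated.

By Taylor's theorem, for $u>0$,

$$|\widehat\theta(\pm iu)|\le\sqrt{2P}\,\frac{(Pu)^P}{P!}e^{Pu}\le\sqrt{2P}\,(eu)^Pe^{Pu}.$$

Let $0\le j\le q$, so that $s\triangleq P+j+1-\gamma/2\in[P/2,2P]$, and put $t_0=4e^4P$. Lemma D.4 and the bound $\Gamma(s)\le s^s$ give, for $|t|\ge t_0$,

$$|\psi_0^{(j)}(t)|\le\frac{\sqrt{2P}\,e^P\,\Gamma(s)}{(|t|-P)^s}\le\sqrt{2P}\,e^{P}\Big(\frac{4P}{|t|}\Big)^{P/2}=\sqrt{2P}\,e^{-P}\Big(\frac{t_0}{|t|}\Big)^{P/2}.$$

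Multiply $\psi_0$ by a smooth function of fixed profile which is $0$ for $|t|\le t_0$ and $1$ for $|t|\ge t_0+1$. The product $\xi_0$ satisfies

$$\int(1+|t|)^q|\xi_0^{(j)}(t)|\,dt\le Ce^{-P/2},\qquad 0\le j\le q.$$

Cancel its moments of orders $0,\dots,q-1$ by subtracting a combination of $q$ fixed smooth functions supported in $[-1,1]$. The resulting $\xi$ satisfies $|\widehat\xi(\omega)|\le Ce^{-P/2}\min(|\omega|^q,|\omega|^{-q})$.

Now $\psi\triangleq\psi_0-\xi$ is supported in $|t|\le t_0+1$, and

$$|\omega|^{\gamma/2}\widehat\psi=\widehat\theta-\widehat b,\qquad|\widehat b(\omega)|\le Ce^{-P/2}\min(|\omega|,|\omega|^{-2}). \tag{C.2}$$

Applying (C.1) at each scale gives

$$\sum_{m,k}|\langle g,2^{m/2}b(2^m\cdot-k)\rangle|^2\le Ce^{-P}\|g\|_2^2.$$

By (7) and the triangle inequality, $\psi$ has distortion at most $Ce^{-P/2}$. Its length is $O(P)$, and the constants are uniform for bounded $\gamma$.

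This proves the bound for $L=1$. In general, choose an integer $a$ with $L/2<2^a\le L$. The wavelets $2^{a(1-\gamma)/2}\psi(2^at-l)$, $0\le l<2^a$, generate the same series, and their length is smaller by the factor $2^a$. So $P$ may be taken proportional to $LR$. For bounded $LR$ the zero model, whose distortion is one, suffices. □□□

### C.2 Lower Bound in Theorem 4

Proof. Take a model with distortion $\varepsilon<1$. By (7) the $\theta_l$ lie in $L_2$, and the distortion bound extends to all $g\in L_2$.

Let $\beta$ be a derivative, of even order greater than $|\gamma|/2+1$, of a non-zero, even, non-negative smooth function supported in $[-1,1]$. Put $\widehat b=|\omega|^{-\gamma/2}\widehat\beta$, so that (C.1) applies to $b$. The Gram matrix $T$ of $b(\cdot-1),\dots,b(\cdot-N)$ has norm bounded in $N$. By Lemma D.4, its entry at lag $k\ge3$ is

$$r(k)=\frac{\sin(\pi\gamma/2)}\pi\int_0^\infty e^{-ku}u^{-\gamma}\,\widehat\beta(iu)^2\,du.$$

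Here $\widehat\beta(iu)>0$ and $\sin(\pi\gamma/2)\ne0$, so Lemma D.5 applies. Let $\delta$ be as in that lemma.

For $\lambda=(m,l,k)$, let $v_\lambda\in\mathbf R^N$ have entries $\langle\beta(\cdot-i),\psi^m_l(\cdot-k2^{-m})\rangle$, and put $\widetilde T=\sum_\lambda v_\lambda v_\lambda^T$. Then $\|\widetilde T-T\|\le\varepsilon\|T\|$. At scale $m$, each channel has at most $(N+1)2^m+R+1$ non-zero vectors. Put $B_0=\lceil16LR/\delta\rceil$ and $B=B_0+3$, and split $\widetilde T$ into three parts.

1. The scales with $R2^{-m}\le B_0$ give a matrix whose entries vanish at lags $B$ and beyond.
2. The remaining scales with $m\ge-\sqrt N$ give a matrix of rank at most $2LR(N+1)/B_0+O(\sqrt N)$. This is at most $\delta N/4$ for large $N$.
3. By (C.1), $\|v_\lambda\|^2\le C\int|\widehat\theta_l(\omega)|^2|\widehat b(2^m\omega)|\,d\omega$. Hence the scales $m<-\sqrt N$ give a non-negative matrix of trace at most $C(R+2)\sum_l\|\theta_l\|_2^2$, which does not depend on $N$.

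By Lemma D.5, $T$ minus the first part has at least $\delta N$ singular values that are at least $e^{-CB}$. The third part has a bounded number of eigenvalues above $e^{-CB}/2$. Weyl's inequalities for singular values therefore give $\|T-\widetilde T\|\ge e^{-CB}/2$ for large $N$. Since $B\le16LR/\delta+4$, the lower bound follows. □□□

### C.3 Proof of Theorem 5

Proof. (a) Pass to the first differences $y_{i+1}-y_i$, which cannot increase total variation distance. Their spectral density is bounded, so their covariance matrix $T$ has bounded norm. Lemma D.4, with $\widehat g=16\sin^4(\omega/2)/\omega^2$, gives for $k\ge3$

$$r(k)=-\frac{16\alpha\sin(\pi\gamma/2)}\pi\int_0^\infty e^{-ku}u^{-\gamma-2}\sinh^4(u/2)\,du.$$

So Lemma D.5 applies.

Use the definition of a record model with $B_0=\lceil16n/\delta\rceil$. The model covariance $\widetilde T$ of the differences is then the sum of a matrix that vanishes at lags $B_0+3$ and beyond, and a matrix of rank at most $\delta N/8+N^{3/4}$. Hence, for large $N$, $T-\widetilde T$ has at least $\delta N/2$ singular values that are at least $e^{-Cn}$. As many eigenvalues $\lambda_i$ of $T^{-1/2}\widetilde TT^{-1/2}$ satisfy $|\lambda_i-1|\ge e^{-Cn}/\|T\|$.

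The Hellinger affinity of the two Gaussian laws is

$$\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\le\exp\Big(-c\sum_i\min\{1,(\lambda_i-1)^2\}\Big).$$

Total variation distance is at least one minus the affinity, and (a) follows.

(b) By scaling, take $\alpha=1$. Use the wavelet of C.1 with $P=\lceil4\log N\rceil$. Since $|\gamma|<1$, every step function $f$ corresponds in (7) to some $g\in L_2$. With all scales present, the covariance of the samples is therefore within a factor $1+O(N^{-2})$ of the true one, as a quadratic form. It remains to bound the effect of dropping the scales $m<-\sqrt N$.

The Daubechies low-pass filter satisfies $|m_0(\omega)|\le\min\{1,2^{P-1}|\cos(\omega/2)|^P\}$ [7, §7.1]. For every $j\ge1$, the transform of the scaling function is thus bounded by

$$\prod_{i=1}^j|m_0(2^{-i}\omega)|\le2^{-j}\,|\sin(2^{-j-1}\omega)|^{-P}.$$

For $|\omega|>\pi$, choose $j$ with $2^{-j-1}|\omega|\in(\pi/4,\pi/2]$. Together with (C.2), this gives

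$$|\widehat\psi(\omega)|\le C2^{P/2}|\omega|^{-\gamma/2}(1+|\omega|)^{-1}.$$

In particular $\psi\in L_2$. Choose $s$ with $\max(0,-\gamma/2)<s<(1-\gamma)/2$. For $m<0$, the integral of a wavelet of scale $m$ over a unit interval has modulus at most

$$2^{-m(\gamma-1)/2}\int|\widehat\psi(\omega)|\Big(\frac{2^{1-m}}{|\omega|}\Big)^sd\omega\le C2^{P/2}2^{-c|m|}.$$

Each dropped scale has at most $R+2$ non-zero vectors, so the dropped covariance has trace $O(N^{-4})$. The spectral density of sampled fGn is at least $c|1-e^{i\omega}|^2$, so its covariance matrix has least eigenvalue at least $cN^{-2}$.

The relative error in the covariance thus remains $O(N^{-2})$, and adding $\sigma^2I$ to both matrices does not increase it. The Kullback–Leibler divergence is then $O(N^{-3})$, and Pinsker's inequality gives the result. All constants are uniform for $\gamma$ in compact subsets of $(-1,1)$. □□□

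## Appendix D Lemmata Required for the Proofs

Proof of Lemma 1. By Parseval's identity for Fourier series, scale $m$ contributes

$$(2\pi)^{-d}\int\sum_y\overline{\widehat f(x)}K_m(x,y)\widehat f(y)\,dx$$

to $\widetilde Q(f)$. By (4), the scales $m<J$ therefore contribute

$$(2\pi)^{-d}\int_{\mathbf R^d/\Lambda_J}\ \sum_{x,y\in\omega+\Lambda_J}\overline{\widehat f(x)}\,G_J(x,y)\,\widehat f(y)\,d\omega\ \ge0.$$

Here $\widehat f$ may be multiplied by any smooth $\Lambda_J$-periodic function, so the integrand is non-negative a.e. Using a countable dense family of test functions shows that the matrix (9) is non-negative definite for a.e. $\omega$.

Fix $\eta>0$ and a compact set $\Omega$ not containing the origin. Let $n_J(\omega)$ be the number of eigenvalues above $\eta$ of $G_J$ restricted to the finite set $(\omega+\Lambda_J)\cap\Omega$. Let $N_J$ be the integral of $n_J$ over $\mathbf R^d/\Lambda_J$, a torus of volume $V_J=(2\pi2^J)^d$.

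A coset of $\Lambda_{J-1}$ is the union of $2^d$ cosets of $\Lambda_J$, and on it $G_J$ is block diagonal with respect to these. On the same coset, $G_J=G_{J-1}+K_{J-1}$ and $K_{J-1}$ has rank at most $L$. By interlacing of eigenvalues,

$$N_J\le N_{J-1}+LV_{J-1}.$$

On the other hand, non-negative definiteness, (5) and dominated convergence give

$$N_J\le\frac1\eta\int_\Omega G_J(x,x)\,dx\to0\quad\text{as }J\to-\infty.$$

Hence $N_J\le L\sum_{m<J}V_m\le LV_J$. Now let $\eta$ decrease to zero and $\Omega$ increase to $\mathbf R^d\setminus\{0\}$, and use monotone convergence. □□□

**Lemma D.1** *Let $\mathcal O$ be a ring of functions on $\mathbf R$, containing the constants, whose non-zero members vanish only on null sets. Let $G_{ab}=s_a\delta_{ab}-F_{ab}$ be a countable matrix with $F_{ab}\in\mathcal O$, whose rank $\rho(\omega)$ is at most $L$ on a set of positive measure. Then there are $r\le L$, a set $E$ of $2r$ indices, an $r\times r$ minor $\Delta\not\equiv0$ of $F$, and $(r+1)\times(r+1)$ minors $A_a$ of $F$, such that*

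$$\#\{a\notin E:\Delta(\omega)s_a(\omega)\ne A_a(\omega)\}\le\rho(\omega)\quad\text{a.e.}$$

Proof. Consider the minors of $F$ whose row and column sets are disjoint, the empty minor being $1$. Up to sign, they are also minors of $G$. Those of order above $L$ vanish on a set of positive measure, and hence identically.

Let $\Delta=\det F_{I,I'}$ be a non-zero one of largest order $r$. Put $E=I\cup I'$ and $A_a=\det F_{I\cup\{a\},I'\cup\{a\}}$, with $a$ placed last. Where $\Delta(\omega)\ne0$, form the Schur complement of the block $G_{I,I'}$ on the indices outside $E$. Its $(a,b)$ entry is

$$\det G_{I\cup\{a\},I'\cup\{b\}}\big/\det G_{I,I'}.$$

For $a\ne b$ this vanishes, by maximality of $r$. For $a=b$ it equals $s_a-A_a/\Delta$. The complement is thus a diagonal matrix, and its rank is at most $\rho(\omega)$. □□□

**Lemma D.2** *Let $d=1$, and suppose that an exact model with $L$ channels has all the $F_{ab}$ of (9) in such a ring. Then for every integer $n>3L$ there is $a\notin E$ such that*

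$$\Delta(x-a\tau)\phi(x)=A_a(x-a\tau)$$

*for all $x\in[-n\tau,n\tau]$ outside a set of measure at most $3L\tau$.*

Proof. Let $Z_a\subset[-n\tau,n\tau]$ be the set where the identity fails. Integrate the inequality of Lemma D.1 over $[-2n\tau,2n\tau]$, and use Lemma 1 and the periodicity of $\rho$. This gives

$$\sum_{|a|\le n,\ a\notin E}|Z_a|\le4nL\tau.$$

The sum has at least $2n-2L\ge4n/3$ terms, so one of them is at most $3L\tau$. □□□

**Lemma D.3** *Suppose that $g_n\in\mathcal E_h$, and that $0\le g_n\le g_{n+1}\le C(|x|^p+|x|^{-p})$ a.e. on $\mathbf R$. Then $g_n$ converges locally uniformly on $\mathbf C$ to a member of $\mathcal E_h$.*

Proof. Take $p$ to be a positive integer. The Phragmén–Lindelöf theorem gives $|z^pg_n(z)|\le C'(1+|z|)^{2p}e^{h|\operatorname{Im}z|}$ with $C'$ independent of $n$. By the maximum principle the $g_n$ are locally uniformly bounded. They converge on $\mathbf R$, so Vitali's theorem applies. □□□

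**Lemma D.4** *Let $g$ be real, integrable and supported in $[-a,a]$, and let $|\omega|^{-s}\widehat g$ be locally integrable. Then for $t>a$ the inverse Fourier transform of $|\omega|^{-s}\widehat g$ is*

$$\frac{\sin(\pi s/2)}\pi\int_0^\infty e^{-tu}u^{-s}\,\widehat g(iu)\,du.$$

Proof. For smooth $g$, the inverse transform is $\pi^{-1}\operatorname{Re}\int_0^\infty\omega^{-s}\widehat g(\omega)e^{i\omega t}d\omega$. The integrand decays faster than any power in the first quadrant, so the path can be turned to $\omega=iu$. The formula follows because $\widehat g(iu)$ is real and $\operatorname{Re}(ie^{-i\pi s/2})=\sin(\pi s/2)$. For general $g$, mollify and pass to the limit in the sense of distributions on $(a,\infty)$. □□□

**Lemma D.5** *Let $T$ be the $N\times N$ symmetric Toeplitz matrix of a sequence that satisfies, with a fixed sign,*

$$r(k)=\pm\int_0^\infty e^{-ku}v(u)\,du\qquad(k\ge3),$$

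*where $v$ is continuous and positive and the integrals converge. There are $\delta,C>0$, depending only on $v$, with the following property. If $B\ge3$ is an integer, $N\ge CB$, and $F_{ij}=0$ whenever $|i-j|\ge B$, then $T-F$ has at least $\delta N$ singular values that are at least $e^{-CB}$.*

Proof. With $x=e^{-u}$, write $r(k)=\pm\int_0^1x^{k-3}\,d\mu(x)$. The measure $\mu$ is finite, and its density is bounded below on $[1/4,1/2]$.

Let $D\ge12$ be an integer to be chosen, and let $u_j$ denote the $j$th unit vector. For $1\le a\le\lfloor N/(DB)\rfloor-1$ and $0\le i<B$, put

$$f_{a,i}=\sum_{j=0}^B(-1)^j\binom Bju_{aDB-i-j},\qquad g_{a,i}=\sum_{j=0}^B(-1)^j\binom Bju_{aDB+B+i+j}.$$

Let $U$ and $V$ be the matrices with these columns. Then $\|U\|,\|V\|\le2^B$. The support of every $f_{a,i}$ is at distance at least $B$ from that of every $g_{b,i'}$. Therefore

$$W\triangleq U^T(T-F)V=U^TTV.$$

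The diagonal blocks $W_{aa}$ have entries $\pm\int x^{B-3+i+i'}(1-x)^{2B}\,d\mu$. Let $y\in\mathbf R^B$ be a unit vector and $p(x)=\sum_iy_ix^i$. The $j$th orthonormal Legendre polynomial of $[1/4,1/2]$ has coefficients bounded by $C^{j+1}$, so expanding $p$ in these polynomials gives $\int_{1/4}^{1/2}p^2\,dx\ge e^{-CB}$. Hence

$$|y^TW_{aa}y|\ge c\,16^{-B}\int_{1/4}^{1/2}p(x)^2\,dx\ge e^{-C_1B},$$

with $C_1$ independent of $B$ and $D$.

For $a\ne b$, each entry of $W_{ab}$ has the form $\pm\int x^j(1-x)^{2B}\,d\mu$ with

$$j\ge|a-b|DB-5B-3\ge|a-b|DB/2.$$

Since $x^j(1-x)^{2B}\le(2B/j)^{2B}$,

$$\|W_{ab}\|\le B\,\mu([0,1])\Big(\frac4{D|a-b|}\Big)^{2B}.$$

The off-diagonal part of $W$ therefore has norm at most $4B\mu([0,1])(4/D)^{2B}$. Choose $D$ so that this is at most $e^{-C_1B}/2$ for all $B\ge3$.

Every singular value of $W$ is then at least $e^{-C_1B}/2$, and $W$ has order at least $N/(2D)$ when $N\ge4DB$. So $T-F$ has at least $N/(2D)$ singular values that are at least $4^{-B}e^{-C_1B}/2$. □□□

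## References

[1] P. Abry and F. Sellan, *The wavelet-based synthesis for fractional Brownian motion proposed by F. Sellan and Y. Meyer: remarks and fast implementation*, Applied and Computational Harmonic Analysis, 3 (1996), pp. 377–383.

[2] B. Alpert, *A class of bases in $L^2$ for the sparse representation of integral operators*, SIAM Journal on Mathematical Analysis, 24 (1993), pp. 246–262.

[3] M. Basseville, A. Benveniste, K. Chou, S. Golden, R. Nikoukhah, and A. Willsky, *Modeling and estimation of multiresolution stochastic processes*, IEEE Transactions on Information Theory, 38 (1992), pp. 766–784.

[4] R. Bauerschmidt, *A simple method for finite range decomposition of quadratic forms and Gaussian fields*, Probability Theory and Related Fields, 157 (2013), pp. 817–845.

[5] G. Björck, *Linear partial differential operators and generalized distributions*, Arkiv för Matematik, 6 (1966), pp. 351–407.

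[6] R. Dahlhaus, *Efficient parameter estimation for self-similar processes*, The Annals of Statistics, 17 (1989), pp. 1749–1766.

[7] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[8] G. Didier and V. Pipiras, *Gaussian stationary processes: adaptive wavelet decompositions, discrete approximations, and their convergence*, Journal of Fourier Analysis and Applications, 14 (2008), pp. 203–234.

[9] J. Dziubański and E. Hernández, *Band-limited wavelets with subexponential decay*, Canadian Mathematical Bulletin, 41 (1998), pp. 398–403.

[10] P. Flandrin, *Wavelet analysis and synthesis of fractional Brownian motion*, IEEE Transactions on Information Theory, 38 (1992), pp. 910–917.

[11] M. Frazier, G. Garrigós, K. Wang, and G. Weiss, *A characterization of functions that generate wavelet and related expansion*, Journal of Fourier Analysis and Applications, 3 (1997), pp. 883–906.

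[12] E. Hernández and G. Weiss, *A First Course on Wavelets*, CRC Press, 1996.

[13] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[14] P. G. Lemarié-Rieusset, *Existence de "fonction-père" pour les ondelettes à support compact*, Comptes Rendus de l'Académie des Sciences, Série I, 314 (1992), pp. 17–19.

[15] P. G. Lemarié-Rieusset, *Un théorème d'inexistence pour les ondelettes vecteurs à divergence nulle*, Comptes Rendus de l'Académie des Sciences, Série I, 319 (1994), pp. 811–813.

[16] R. Lorentz and P. Oswald, *Nonexistence of compactly supported box spline prewavelets in Sobolev spaces*, in Surface Fitting and Multiresolution Methods, Vanderbilt University Press, 1997.

[17] M. Luettgen, W. Karl, A. Willsky, and R. Tenney, *Multiscale representations of Markov random fields*, IEEE Transactions on Signal Processing, 41 (1993), pp. 3377–3396.

[18] Y. Meyer, F. Sellan, and M. Taqqu, *Wavelets, generalized white noise and fractional integration: the synthesis of fractional Brownian motion*, Journal of Fourier Analysis and Applications, 5 (1999), pp. 465–494.

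[19] B. Ninness, *Analysis of wavelet based maximum likelihood estimation of $1/f$ noise*, Technical Report EE9351, University of Newcastle, Australia.

[20] V. Pipiras, *Wavelet-based simulation of fractional Brownian motion revisited*, Applied and Computational Harmonic Analysis, 19 (2005), pp. 49–60.

[21] J. Schmidt-Hieber, *Asymptotic equivalence for regression under fractional noise*, The Annals of Statistics, 42 (2014), pp. 2557–2585.

[22] G. Szymanski and T. Takabatake, *Asymptotic efficiency for fractional Brownian motion with general noise*, arXiv:2311.18669, 2023.

[23] T. Taillefumier and J. Touboul, *Multiresolution Hilbert approach to multidimensional Gauss–Markov processes*, International Journal of Stochastic Analysis, 2011.

[24] A. Tewfik and M. Kim, *Correlation structure of the discrete wavelet coefficients of fractional Brownian motion*, IEEE Transactions on Information Theory, 38 (1992), pp. 904–909.

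[25] G. Wornell, *A Karhunen–Loève-like expansion for $1/f$ processes via wavelets*, IEEE Transactions on Information Theory, 36 (1990), pp. 859–861.

[26] G. Wornell and A. Oppenheim, *Estimation of fractal signals from noisy measurements using wavelets*, IEEE Transactions on Signal Processing, 40 (1992), pp. 611–623.
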